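\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\CH}{\mathcal{H}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\Pm}{\mathbb{P}^{\pi}_{\mu}}
\newcommand{\Pn}{\mathbb{P}^{\pi}_{\nu}}
\newcommand{\Ae}{A_\epsilon^h}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}{D\bigl(\xi(\cdot\mid h)\,\big\|\,\xi_\epsilon(\cdot\mid h)\bigr)}

\title{The ABC Posterior Bound from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Dimitrakakis and Tziortziotis on Approximate Bayesian Computation (ABC) in reinforcement learning. For an $L$-Lipschitz log-likelihood, their theorem bounds the KL divergence between the exact and ABC posteriors by $\ln|\Ae|+2L\epsilon$, where $\Ae$ is the set of histories accepted at threshold $\epsilon$. Our proof lets two models exchange their histories and sums the resulting inequality. The size of $\Ae$ never enters, so the bound improves to $2L\epsilon$, for discrete and continuous observations alike. Finally, an example shows that the constant $2$ in the improved bound cannot be lowered.
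\end{abstract}

\section{Introduction}
\label{sec:introduction}

A Bayesian agent that can simulate its candidate environments, but cannot evaluate their likelihoods, can still learn by Approximate Bayesian Computation (ABC). It draws a model from the prior, runs it, and keeps the model if the output resembles the data. \citet{DT13} brought this method to reinforcement learning. Their Theorem~2.1 justifies it by bounding the divergence between the exact posterior and the distribution of the retained models.

We derive that theorem from one observation. Suppose that one model produces the observed history and another produces an accepted history. Exchanging the two histories changes the probability of the pair by a factor of at most $e^{2L\epsilon}$. Once summed, this inequality is already a comparison of the two posteriors, with their normalising constants in place.

\subsection{The setting}
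\label{sec:setting}

Let $\xi$ be a prior on a set $\CM$ of environment models. Fix a policy $\pi$, which may depend on the whole past. Running $\pi$ in a model $\mu$ gives a history $z\in\CH$ of observations, actions and rewards, with likelihood $\Pm(z)$. This is a density with respect to a $\sigma$-finite measure $\lambda$ on $\CH$, jointly measurable in $\mu$ and $z$. For discrete histories $\lambda$ is the counting measure, and integrals over histories are sums.

The marginal likelihood is $\phi(z)\triangleq\int_\CM\Pn(z)\dd\xi(\nu)$. For measurable $A\subset\CH$ we write
\[
\Pm(A)\triangleq\int_A\Pm(z)\dd\lambda(z),\qquad
\phi(A)\triangleq\int_\CM\Pn(A)\dd\xi(\nu),\qquad
|A|\triangleq\lambda(A).
\]

\subsection{Related work and our contribution}
\label{sec:related}

The ABC approach to reinforcement learning has recently been extended to online inference by \citet{MVB26}, and convergence rates for ABC estimates are given by \citet{BVW15}. However, the only written proof of the divergence bound that we know is the original one. It splits the divergence into a likelihood term and a marginal term, replaces the acceptance probability by a minimum over accepted histories, and passes to absolute values. The two terms are then estimated separately, with a sign argument for the second. The quantity $\ln|\Ae|$ arises because the first estimate keeps one accepted history while the second counts them all.

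Two later results on posterior stability offer other routes. \citet[Sec.~3]{DNZMR17} show that, if the log-likelihood is $L$-Lipschitz for a pseudo-metric $\rho$, the exact posteriors given data $x$ and $y$ have divergence at most $2L\rho(x,y)$. One can deduce the bound $2L\epsilon$ from this by writing the ABC posterior as a mixture of exact posteriors and using convexity of the divergence. \citet[Sec.~4]{Spr20} treats general perturbations of a likelihood, again with one term for the likelihood and one for its normalising constant. This also leads to $2L\epsilon$ if the acceptance probability is first divided by $|\Ae|$. The improved bound is therefore within easy reach of known results, although we have not seen it stated for ABC.

The idea of comparing posteriors through ratios is not ours either. The factor $2$ has the same origin as in the privacy analysis of the exponential mechanism \citep{MT07}. The cross-ratio that we bound is the one defining Hilbert's projective metric \citep{Bir57}. Within ABC, \citet{JM08} use the range of a conditional log-likelihood to measure the effect of adding a summary statistic.

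Our contribution is a direct proof, consisting of one inequality and one integration. It does not split the divergence, count the accepted histories or estimate a normalising constant separately. Nor does it need a mixture representation, convexity or any of the results above.

Section~\ref{sec:abc} defines the two posteriors and states the theorem, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Approximate Bayesian Computation}
\label{sec:abc}

We begin by writing both posteriors as densities with respect to the prior. The theorem then compares these densities at each model.

\subsection{Exact and ABC inference}

Let $h\in\CH$ be the observed history, $f$ a measurable statistic from $\CH$ to a normed space, and $\epsilon\ge0$ a threshold. The ABC sampler draws $\mu\sim\xi$ and $z\sim\Pm$, and retains $\mu$ when $z$ falls in
\[
\Ae\triangleq\{z\in\CH:\|f(z)-f(h)\|\le\epsilon\}.
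\]
By Bayes' rule, the exact posterior $\xi(\cdot\mid h)$ and the law $\xi_\epsilon(\cdot\mid h)$ of a retained model have the respective densities
\begin{equation}
\label{eq:densities}
q(\mu)=\frac{\Pm(h)}{\phi(h)},\qquad
q_\epsilon(\mu)=\frac{\Pm(\Ae)}{\phi(\Ae)}
\end{equation}
with respect to $\xi$. Both denominators are taken to be positive and finite, so that the posteriors are defined.

\subsection{The quality of the approximation}

The measure of error and the hypothesis are those of \citet{DT13}.

\begin{definition}
The KL divergence between the exact and ABC posteriors is
\begin{equation}
\label{eq:kl}
\KL\triangleq\int_{\{q>0\}}\ln\frac{q(\mu)}{q_\epsilon(\mu)}\dd\xi(\mu\mid h).
\end{equation}
\end{definition}

\begin{assumption}
\label{ass:lipschitz}
There is a constant $L>0$ such that, for all $\mu\in\CM$ and $x,y\in\CH$,
\[
\Pm(x)\le e^{L\|f(x)-f(y)\|}\,\Pm(y).
\]
\end{assumption}

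This is their condition $|\ln[\Pm(x)/\Pm(y)]|\le L\|f(x)-f(y)\|$, exponentiated so that zero likelihoods need no convention. As in their bound and its proof, the same $L$ serves all models and histories.

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{ass:lipschitz}, $q(\mu)\le e^{2L\epsilon}q_\epsilon(\mu)$ for every $\mu\in\CM$, and
\begin{equation}
\label{eq:bound}
\KL\le2L\epsilon.
\end{equation}
In particular, for discrete histories, and more generally whenever $|\Ae|\ge1$, the bound of \citet[Theorem~2.1]{DT13} holds:
\begin{equation}
\label{eq:original}
\KL\le\ln|\Ae|+2L\epsilon.
\end{equation}
\end{theorem}

The right side of \eqref{eq:bound} vanishes as $\epsilon\to0$. For discrete histories, that of \eqref{eq:original} stays at or above $\ln2$ as soon as a second history has the same statistic as $h$.

The original proof is written for discrete histories, and a footnote to the original theorem suggests using a suitable measure of size in other cases. Theorem~\ref{thm:main} supplies this extension, since \eqref{eq:bound} holds for every $\lambda$. The condition $|\Ae|\ge1$ attached to \eqref{eq:original} cannot be dropped.

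\begin{remark}
\label{rem:size}
For every $s\in(0,1)$, there is a continuous problem satisfying Assumption~\ref{ass:lipschitz} in which $|\Ae|=s$ and \eqref{eq:original} is false.
\end{remark}

Finally, a longer argument could not improve the coefficient in \eqref{eq:bound}.

\begin{remark}
\label{rem:constant}
For every $c<2$, there is a problem with two models and finitely many histories that satisfies Assumption~\ref{ass:lipschitz} and has $\KL>cL\epsilon$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The ABC posterior bound follows from exchanging two histories between two models. Both sides of the resulting inequality are summed over the same set, which is why the size of that set plays no part. The conclusion also holds model by model: ABC gives any set of environments at least $e^{-2L\epsilon}$ times its exact posterior probability. The main limitation is still the uniform Lipschitz assumption, which is hard to verify for a simulator. The proof needs it only through inequality \eqref{eq:swap} below, and that may be an easier condition to check in applications.

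\appendix
\section{Collected proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\mu,\nu\in\CM$ and $z\in\Ae$, applying Assumption~\ref{ass:lipschitz} to each factor gives
\begin{equation}
\label{eq:swap}
\Pm(h)\,\Pn(z)\le e^{2L\epsilon}\,\Pm(z)\,\Pn(h).
\end{equation}
Integrate over $z\in\Ae$ with respect to $\lambda$, and over $\nu$ with respect to $\xi$:
\[
\Pm(h)\,\phi(\Ae)\le e^{2L\epsilon}\,\Pm(\Ae)\,\phi(h).
\]
By \eqref{eq:densities}, this says that $q(\mu)\le e^{2L\epsilon}q_\epsilon(\mu)$. So the integrand in \eqref{eq:kl} is at most $2L\epsilon$, which proves \eqref{eq:bound}. Then \eqref{eq:original} follows whenever $|\Ae|\ge1$, and this holds for discrete histories because $h\in\Ae$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:size}]
Take a single model whose history is one uniform observation in $[0,1]$, with $\lambda$ the Lebesgue measure. Let $f(z)=z$, $h=1/2$ and $\epsilon=s/2$. Then $|\Ae|=s$, the divergence is zero, and Assumption~\ref{ass:lipschitz} holds for every $L>0$. The right side of \eqref{eq:original} is $\ln s+Ls$, which is negative for small $L$.
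\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:constant}]
Fix an integer $n\ge2$ and put $a=1/(2+2n^2)$. On $\CH=\{h,z_1,\dots,z_n,y\}$ define two models by
\[
\Pm(h)=\Pn(h)=a,\qquad \Pm(z_i)=a/n,\qquad \Pn(z_i)=an,
\]
with the remaining mass, which is at least $1/2$, placed on $y$. Let $f(h)=0$, $f(z_i)=1$, $\epsilon=1$ and $L=\ln n$. All the probabilities are positive, so Assumption~\ref{ass:lipschitz} holds once $f(y)>1$ is chosen large enough. Also $\Pm(\Ae)=2a$ and $\Pn(\Ae)=(1+n^2)a$.

Give $\nu$ prior mass $\delta\in(0,1)$. The exact posterior equals the prior, while the ABC posterior gives $\mu$ mass at most $2/(\delta n^2)$. A distribution on two points has entropy at most $\ln2$, so
\[
\KL\ge(1-\delta)\ln\frac{\delta n^2}{2}-\ln2.
\]
Divided by $L\epsilon=\ln n$, the right side tends to $2(1-\delta)$ as $n\to\infty$. This exceeds $c$ when $\delta$ is small.
\end{proof}

\end{document}
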